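# A Short Proof of Polynomial Solvability for Moment Robust Least Squares on a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Zhang studied least squares problems in which the data error lies in a Euclidean ball and its first two moments lie in a confidence region. They showed that this model is equivalent to a semi-infinite program that can be solved to any precision in polynomial time. We give a short proof for every nonempty ambiguity set of this type, taking the data to be rational in the complexity statement. A quadratic equation and a finite-dimensional supporting hyperplane reduce the model to minimizing one explicit eigenvalue function, to which the ellipsoid method applies. The proof uses no duality theorem for measures, no trust region algorithm and no S-lemma. The same hyperplane argument gives reformulations for nonempty ambiguity sets with measure bounds and for Kantorovich balls on a finite sample space.

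## 1 Introduction

Least squares fitting chooses $x\in\mathbb R^n$ to make $\|Ax-b\|^2$ small, where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. When the data carry an error $\xi=[\mathrm{vec}(\xi_A);\xi_b]\in\mathbb R^N$, with $N=m(n+1)$, the loss becomes

$$h(x,\xi):=\|(A+\xi_A)x-(b+\xi_b)\|^2 .$$

El Ghaoui and Lebret [2] guard against the worst error in the ball $\mathscr S_\rho:=\{\xi:\|\xi\|\le\rho\}$. Mehrotra and Zhang [9, 10] guard instead against the worst distribution in an ambiguity set $\mathscr P$. Their distributionally robust least squares (DRLS) problem is

$$F^*:=\inf_x F(x),\qquad F(x):=\sup_{P\in\mathscr P}\mathbb E_P[h(x,\xi)]. \tag{1.1}$$

Their main result [9, Theorem 2 and Proposition 2] concerns the moment confidence region of Delage and Ye [1] on $\mathscr S_\rho$. It says that (1.1) is equivalent to a semi-infinite program, and that this program is solvable to precision $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. The difficulty is that $h$ is convex in $\xi$, so checking the constraints is a nonconvex problem.

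The proof in [9] takes the equivalence from [1], where it rests on conic duality over measures. It then builds separating hyperplanes with a polynomial algorithm for the trust region subproblem. The journal version [10] also reports a semidefinite reformulation. The shortest earlier route we know to such reformulations dualizes the moment problem and then applies the S-lemma [12]; see Kuhn, Shafiee and Wiesemann [8, Section 7].

In this paper we pass to moment matrices first. The ball then imposes only a bound on the trace, and a linear function is maximized over positive semidefinite matrices of bounded trace by computing one eigenvalue. The resulting formula proves the equivalence, gives the function to be minimized, and bounds the region to be searched.

The ingredients are known. Lemma 1 is a case of Fialkow and Nie [4, Theorem 4.7] and is the dual counterpart of the S-lemma for a ball (see Sturm and Zhang [16]). We prove it by the construction of Farina and Perdomo [3, Appendix C], with a different radius. Lemma 2 is a case of Fenchel duality [14, Section 16]. The exchange of a trace constraint for an eigenvalue term appears in Rendl and Wolkowicz [13] and Helmberg and Rendl [6]. Our contribution is the short proof assembled from these ideas, with both lemmas proved in full, and the bound on the search region.

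Section 2 proves the main result. Sections 3 and 4 treat the other two ambiguity sets of [9]. The Appendix states the form of the ellipsoid method that we use. It also bounds the search region when the nominal mean is not in the interior of the ball.

## 2 Moment Robust Least Squares

Put $w=[1;\xi]$. The residual equals $B(x)w$, where $B(x)=[\,Ax-b,\ x^T\otimes I_m,\ -I_m\,]$ is affine in $x$. We represent the loss and a general quadratic function by symmetric matrices:

$$H(x):=B(x)^TB(x),\qquad Z=\begin{pmatrix}y_0&y^T/2\\ y/2&Y\end{pmatrix},\qquad q_Z(\xi):=w^TZw=\xi^TY\xi+\xi^Ty+y_0 .$$

A finite nonnegative measure $\nu$ on $\mathscr S_\rho$ has the moment matrix $M(\nu):=\int ww^T\,d\nu$. With $\bullet$ denoting the trace inner product,

$$\int h(x,\xi)\,d\nu=H(x)\bullet M(\nu),\qquad \int q_Z\,d\nu=Z\bullet M(\nu). \tag{2.1}$$

We write $\|W\|$ for the spectral norm of a symmetric matrix $W$, and set $\lambda_+(W):=\max\{\lambda_{\max}(W),0\}$.

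### 2.1 Exact Moments

Suppose that $\mathscr P$ is nonempty and prescribes the first two moments, so that all its members have the same moment matrix $M_0$. By (2.1), $F(x)=H(x)\bullet M_0$. This is a convex quadratic function of $x$, and one linear system gives its minimizer.

The reformulation in [9, Theorem 1], derived there from Isii's duality theorem [7], minimizes $Z\bullet M_0$ subject to $q_Z\ge h(x,\cdot)$ on $\mathscr S_\rho$. Integrating the constraint gives $Z\bullet M_0\ge F(x)$, and $Z=H(x)$ attains equality. This proves the reformulation.

### 2.2 Moments in a Confidence Region

Fix $\mu\in\mathbb R^N$, $Q\succ0$, $\alpha\ge0$ and $\beta\ge1$. From now on, $\mathscr P$ consists of the probability measures on $\mathscr S_\rho$ with

$$(\mathbb E_P[\xi]-\mu)^TQ^{-1}(\mathbb E_P[\xi]-\mu)\le\alpha,\qquad \mathbb E_P[(\xi-\mu)(\xi-\mu)^T]\preceq\beta Q. \tag{2.2}$$

Define

$$J(Z):=(\beta Q+\mu\mu^T)\bullet Y+\mu^Ty+y_0+\sqrt\alpha\,\|Q^{1/2}(y+2Y\mu)\| \tag{2.3}$$

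for $Y\succeq0$, and $J(Z):=+\infty$ otherwise. The semi-infinite program of Mehrotra and Zhang is

$$\inf_{x,Z}\ J(Z)\quad\text{s.t.}\quad q_Z(\xi)\ge h(x,\xi)\ \ \forall\xi\in\mathscr S_\rho,\qquad Y\succeq0. \tag{2.4}$$

This is problem (2.11) of [9], with its auxiliary variable $t$ set equal to the norm in (2.3).

Let $\tau:=1+\rho^2$ and $T:=\{M\succeq0:\operatorname{tr}M\le\tau\}$. The set $T$ contains $ww^T$ for every $\xi\in\mathscr S_\rho$, so it contains the moment matrix of every probability measure on $\mathscr S_\rho$. The converse also holds.

**Lemma 1** *Every matrix $M=\begin{pmatrix}1&v^T\\ v&S\end{pmatrix}\in T$ is the moment matrix of a probability measure on $\mathscr S_\rho$.*

**Proof** Put $\Sigma=S-vv^T\succeq0$ and $s=\operatorname{tr}\Sigma$, so that $\|v\|^2+s\le\rho^2$. If $s=0$, take the point mass at $v$. Otherwise diagonalize $\Sigma=s\sum_i\pi_iu_iu_i^T$, with unit vectors $u_i$ and probabilities $\pi_i$. The equation

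$$r^2+2(v^Tu_i)\,r=s$$

has roots of opposite signs, so some random variable $r_i$ supported on these roots has mean zero. The equation gives both $\mathbb E[r_i^2]=s$ and $\|v+r_iu_i\|^2=\|v\|^2+s\le\rho^2$. Choose $i$ with probability $\pi_i$ and set $\xi=v+r_iu_i$. Then $\xi\in\mathscr S_\rho$ has mean $v$ and covariance $\Sigma$. ∎

The second lemma is stated for a general Euclidean space, since we reuse it later. A function is *sublinear* if it is subadditive, positively homogeneous and zero at the origin.

**Lemma 2** *Let $K$ be a compact convex set with support function $\sigma_K(W)=\max_{M\in K}W\bullet M$. Let $J$ be a sublinear function with values in $\mathbb R\cup\{+\infty\}$, and put $C=\{M:Z\bullet M\le J(Z)\ \forall Z\}$. If $K\cap C\ne\emptyset$, then for every $H$,*

$$\max_{M\in K\cap C}H\bullet M=\inf_Z\,\{J(Z)+\sigma_K(H-Z)\}.$$

**Proof** Call the right side $G(H)$. Writing $H=Z+(H-Z)$ shows that $H\bullet M\le G(H)$ for all $M\in K\cap C$. The choices $Z=0$ and $Z=H$ show that $G\le\sigma_K$ and $G\le J$. Thus $G$ is finite, and it inherits sublinearity from $J$ and $\sigma_K$.

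A supporting hyperplane of $G$ at $H$ passes through the origin, by homogeneity. It therefore gives an $M$ with $H\bullet M=G(H)$ and $W\bullet M\le G(W)$ for all $W$. Now $G\le\sigma_K$ implies $M\in K$, and $G\le J$ implies $M\in C$. ∎

**Theorem 1** *Suppose that $\mathscr P\neq\emptyset$, and define*

$$\Phi(x,Z):=J(Z)+\tau\,\lambda_+(H(x)-Z). \tag{2.5}$$

*(a) For every $x$, $F(x)=\inf_Z\Phi(x,Z)$.*

*(b) Given $(x,Z)$ with $Y\succeq0$, adding $\tau\lambda_+(H(x)-Z)$ to $y_0$ produces a feasible point of (2.4) with objective value $\Phi(x,Z)$.*

*(c) For every fixed $x$, the infimum over $Z$ in (2.4) equals $F(x)$.*

**Proof** The function $J$ of (2.3) is sublinear, and we first identify its set $C$. Put $c=q_Z(\mu)$ and $g=y+2Y\mu$. For $M=\begin{pmatrix}m_0&v^T\\ v&S\end{pmatrix}$ and $Y\succeq0$,

$$
\begin{aligned}
J(Z)-Z\bullet M={}&c\,(1-m_0)+\sqrt\alpha\,\|Q^{1/2}g\|-g^T(v-m_0\mu)\\
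&+Y\bullet(\beta Q-S+v\mu^T+\mu v^T-m_0\mu\mu^T).
\end{aligned}
$$

Since $c$, $g$ and $Y\succeq0$ vary independently, $M\in C$ exactly when

$$m_0=1,\qquad \|Q^{-1/2}(v-\mu)\|^2\le\alpha,\qquad S-v\mu^T-\mu v^T+\mu\mu^T\preceq\beta Q. \tag{2.6}$$

For $M=M(\nu)$, these conditions say that $\nu\in\mathscr P$. By Lemma 1, therefore, $\{M(P):P\in\mathscr P\}=T\cap C$. The spectral theorem gives $\sigma_T=\tau\lambda_+$, so (a) follows from (2.1) and Lemma 2.

For $\xi\in\mathscr S_\rho$ we have $ww^T\in T$, and hence

$$h(x,\xi)-q_Z(\xi)=(H(x)-Z)\bullet ww^T\le\tau\lambda_+(H(x)-Z).$$

This proves (b).

By (a) and (b), the infimum in (c) is at most $F(x)$. It is at least $F(x)$ because $\mathbb E_P[h]\le Z\bullet M(P)\le J(Z)$ for every feasible $Z$ and every $P\in\mathscr P$. ∎

### 2.3 Complexity

It remains to minimize the explicit function $\Phi$. The ellipsoid method needs a bounded search region, and (2.5) supplies one.

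**Lemma 3** *Suppose that $M^\circ=\begin{pmatrix}1&v^T\\ v&vv^T+sI\end{pmatrix}$ lies in $C$, where $s>0$ and $\|v\|^2+2Ns\le\rho^2$. Then for all $(x,Z)$,*

$$\Phi(x,Z)\ge (s/\tau)^N\max\{\|x\|^2,\|Z\|\}.$$

**Proof** Put $\delta=(s/\tau)^N$ and $H=H(x)$. We have $\operatorname{tr}M^\circ\le\tau-Ns\le\tau-\delta$ and $\det M^\circ=s^N$, so $M^\circ\succeq\delta I$. Hence $M^\circ\pm\delta uu^T\in T$ for every unit vector $u$, which gives

$$\tau\lambda_+(H-Z)\ge(H-Z)\bullet M^\circ+\delta\|H-Z\|.$$

Adding $J(Z)\ge Z\bullet M^\circ$ yields $\Phi(x,Z)\ge\delta(\operatorname{tr}H+\|H-Z\|)$. Finally, $\operatorname{tr}H$ is at least $\|x\|^2$ and at least $\|H\|$. ∎

**Theorem 2** *Suppose that $\mathscr P\ne\emptyset$ and that $A,b,\mu,Q,\alpha,\beta,\rho$ are rational, with total encoding length $L$. For $0<\epsilon<1$, a feasible point $(x,Z)$ of (2.4) with $J(Z)\le F^*+\epsilon$ can be computed in time polynomial in $L$ and $\log(1/\epsilon)$. In particular, $F(x)\le F^*+\epsilon$.*

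**Proof** Write "poly" for a polynomial in $L$ and $\log(1/\epsilon)$ that does not depend on the instance. We claim that, for some integer $R=2^{\rm poly}\ge2$,

$$\Phi(x,Z)\le F^*+\epsilon/2\quad\text{for some }(x,Z)\text{ with }\|x\|,\|Z\|\le R. \tag{2.7}$$

Note that $F^*\le\Phi(0,0)=\tau(1+\|b\|^2)$. If $\|\mu\|<\rho$, the claim follows from Lemma 3 with

$$v=\mu,\qquad s=\min\Big\{\frac{\rho^2-\|\mu\|^2}{2N},\ \frac{\beta}{\operatorname{tr}Q^{-1}}\Big\}.$$

Section 6.2 proves the claim for $\|\mu\|\ge\rho$.

The function $\Phi$ is convex, since $J$ is convex and

$$\lambda_+(H(x)-Z)=\max_{\|u\|\le1}\{\|B(x)u\|^2-u^TZu\}.$$

Reading (2.3) as a formula valid for all $Y$ extends $\Phi$ to a finite convex function. Its Lipschitz constant on a ball of radius $2^{\rm poly}$ about the origin is at most $2^{\rm poly}$. Evaluating it takes one square root and one largest eigenvalue. Bisection finds both in time polynomial in the input length and the number of required digits, with Gaussian elimination as the test for semidefiniteness.

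Minimize $\Phi$ over the points $(x,Z)$ with $Y\succeq0$ and all entries in $[-R,R]$. This convex set has a polynomial membership test and contains the ball of radius $1/2$ about $(0,I)$. By (2.7), the ellipsoid method (Section 6.1) returns in polynomial time a rational point of the set with $\Phi\le F^*+3\epsilon/4$.

Apply Theorem 1(b), rounding the increment of $y_0$ upward at a cost of at most $\epsilon/8$. If the variable $t$ of [9] is wanted, round it upward at the same cost. The last assertion follows from Theorem 1(c). ∎

**Remark.** Theorems 1(c) and 2 are Theorem 2 and Proposition 2 of [9]. The nonemptiness of $\mathscr P$ is implicit there, in the step $F\ge0$. We assume no strict feasibility, so $\alpha=0$ and ambiguity sets with a single member are covered.

Both earlier routes begin with strong duality over measures. The proof in [9] then needs a global solver for a nonconvex quadratic problem. The semidefinite route needs the S-lemma, which is a second strong duality theorem, followed by a Schur complement reformulation. Here duality is used once, in finite dimensions, and the nonconvexity is handled by the quadratic equation in Lemma 1. A polynomial bound along either earlier route also needs an estimate like (2.7), which [9] does not supply. We do not claim a faster algorithm.

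## 3 DRLS with Measure Bounds

Let $0\le\nu_1\le\nu_2$ be finite Borel measures on $\mathscr S_\rho$. The second model of [9], which follows Shapiro and Ahmed [15], uses the ambiguity set $\mathscr P_2:=\{P\in\mathscr P:\nu_1\le P\le\nu_2\}$. Write $[u]_\pm=\max\{\pm u,0\}$.

**Theorem 3** *If $\mathscr P_2\ne\emptyset$, then for every $x$,*

$$\max_{P\in\mathscr P_2}\mathbb E_P[h]=\inf_Z\Big\{J(Z)+\int[h-q_Z]_+\,d\nu_2-\int[h-q_Z]_-\,d\nu_1\Big\}. \tag{3.1}$$

**Proof** Let $K=\{M(\nu):\nu_1\le\nu\le\nu_2\}$. These measures are $\nu_1+f\cdot(\nu_2-\nu_1)$ with $0\le f\le1$. Such functions $f$ form a weakly compact convex subset of $L^2(\nu_2-\nu_1)$, and the moment matrix is a weakly continuous affine function of $f$. So $K$ is compact and convex.

Taking $f$ to be the indicator of $\{q_W>0\}$ gives $\sigma_K(W)=\int[q_W]_+d\nu_2-\int[q_W]_-d\nu_1$. By (2.6), $K\cap C=\{M(P):P\in\mathscr P_2\}$. Apply Lemma 2. ∎

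Suppose that $\nu_1$ and $\nu_2$ are supported on finitely many points $\xi^k$, with masses $\underline p_k\le\bar p_k$. The function $e\mapsto\max\{\underline p_ke,\bar p_ke\}$ is nondecreasing, so (3.1) turns the DRLS problem into the conic representable program

$$\inf_{x,Z,e}\ J(Z)+\sum_k\max\{\underline p_ke_k,\bar p_ke_k\}\quad\text{s.t.}\quad e_k\ge h(x,\xi^k)-q_Z(\xi^k)\ \ \forall k. \tag{3.2}$$

**Remark.** Formulas (3.1) and (3.2) play the roles of (3.9) and (3.13) in [9]. The strict feasibility assumed there is not needed for equality of the optimal values. We do not address attainment of the infimum or convergence of sample average approximations.

## 4 DRLS with a Kantorovich Ball

Let $\xi^1,\dots,\xi^d$ be distinct points, with $d\ge2$, and put $D_{ij}=\|\xi^i-\xi^j\|_1$. Fix a probability vector $p^*$ and a radius $\kappa\ge0$. Let $K$ be the set of entrywise nonnegative $d\times d$ matrices whose column sums are $p^*_1,\dots,p^*_d$. The third model of [9], which follows Pflug and Wozabal [11], uses the set $\mathscr P_3$ of row sum vectors of the matrices $M\in K$ with $D\bullet M\le\kappa$.

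**Theorem 4** *For every $x$,*

$$\max_{p\in\mathscr P_3}\sum_ip_i\,h(x,\xi^i)=\inf_{s\ge0}\Big\{\kappa s+\sum_jp_j^*\max_i\,[h(x,\xi^i)-sD_{ij}]\Big\}.$$

**Proof** In Lemma 2, take $H_{ij}=h(x,\xi^i)$. Take the sublinear function that equals $\kappa s$ at $sD$ for $s\ge0$ and equals $+\infty$ elsewhere. Then $C=\{M:D\bullet M\le\kappa\}$, the matrix $\operatorname{diag}(p^*)$ lies in $K\cap C$, and $\sigma_K(W)=\sum_jp_j^*\max_iW_{ij}$. ∎

**Remark.** Introducing epigraph variables gives the conic program of [9, Theorem 6]. In this case Lemma 2 amounts to the linear programming duality already used there.

## 5 Concluding Remarks

For a nonempty moment confidence region on a ball, the DRLS problem reduces to minimizing $J(Z)+(1+\rho^2)\lambda_+(H(x)-Z)$. Both the semi-infinite reformulation and, for rational data, polynomial solvability follow from this formula. The reformulations for the other two ambiguity sets come from the same lemma applied to other compact convex sets.

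## 6 Appendix

### 6.1 The Ellipsoid Method

**Theorem 5** ([5, Theorem 4.3.13]) *Let $U\subset\mathbb R^k$ be a closed convex set given by a membership oracle. Suppose that $U$ contains the ball of radius $r_0>0$ about $z_0$ and lies in the ball of radius $R_0$ about the origin, where $z_0,r_0,R_0$ are given and rational. Let $f:\mathbb R^k\to\mathbb R$ be convex and given by an oracle that evaluates it to any requested accuracy. For rational $\eta>0$, one can find a rational point $z$ within distance $\eta$ of $U$ such that $f(z)\le f(z')+\eta$ whenever the ball of radius $\eta$ about $z'$ lies in $U$. The algorithm is oracle-polynomial in $k$ and the encoding lengths of $z_0,r_0,R_0,\eta$.*

Exact membership in $U$ is obtained as follows. Take $\theta=\eta/r_0<1$. By convexity, $\hat z=(z+\theta z_0)/(1+\theta)$ lies in $U$. If $z^*$ minimizes $f$ on $U$, we may take $z'=(1-\theta)z^*+\theta z_0$. Hence, if $f$ is $\Lambda$-Lipschitz on the ball of radius $2R_0$ about the origin,

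$$f(\hat z)\le\min_Uf+\eta\,(1+5\Lambda R_0/r_0).$$

So $\eta=2^{-\rm poly}$ suffices in the proof of Theorem 2.

### 6.2 The Search Region for an Arbitrary Nominal Mean

We prove (2.7) assuming only that the data are rational and $\mathscr P\ne\emptyset$. Put $a=\min\{\alpha,\beta\}$ and

$$E=\{v:(v-\mu)^TQ^{-1}(v-\mu)\le a\}.$$

Every distribution satisfying (2.2) has its mean $v$ in $E$, because $(v-\mu)(v-\mu)^T\preceq\mathbb E[(\xi-\mu)(\xi-\mu)^T]$. Let $p$ be the point of $E$ nearest to the origin, and put $\gamma=\rho^2-\|p\|^2$. Since $p^T(v-p)\ge0$ on $E$, every $P\in\mathscr P$ satisfies

$$\mathbb E_P\|\xi-p\|^2\le\mathbb E_P\|\xi\|^2-\|p\|^2\le\gamma. \tag{6.1}$$

In particular, $\gamma\ge0$.

*Sizes.* Consider $\gamma$ and the minors of the augmented matrix of the normal equations for $\min_xh(x,p)$. We show that each of these numbers is zero or has absolute value between $2^{-\rm poly}$ and $2^{\rm poly}$.

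This is clear if $0\in E$ or $a=0$, since then $p=0$ or $p=\mu$. Otherwise the Lagrange conditions give $p=(I+\zeta Q)^{-1}\mu$ and $\zeta^2p^TQp=a$ for some $\zeta>0$. Multiplying the last equation by $\det(I+\zeta Q)^2$ shows that $\zeta$ is a root of a rational polynomial of degree at most $2N$ and polynomial encoding length. Its constant term is $-a\ne0$. Let $\Gamma$ be its companion matrix.

Each number under consideration is a quotient of two values $g(\zeta)$, where $g$ is a rational polynomial of polynomial degree and encoding length. Such a value is an eigenvalue of $g(\Gamma)$, a rational matrix of polynomial encoding length. Cauchy's upper and lower bounds on the nonzero roots of its characteristic polynomial give the assertion.

*The case $\gamma>0$.* Put

$$\theta=\frac{\gamma}{\gamma+2\|\mu\|^2},\qquad v=(1-\theta)p+\theta\mu,\qquad s=\min\Big\{\frac\gamma{4N},\ \frac{\theta\beta}{\operatorname{tr}Q^{-1}}\Big\}. \tag{6.2}$$

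Then $v\in E$ and $\|v\|^2+2Ns\le\|p\|^2+\theta\|\mu\|^2+\gamma/2\le\rho^2$. Moreover,

$$(v-\mu)(v-\mu)^T+sI\preceq(1-\theta)^2\beta Q+\theta\beta Q\preceq\beta Q.$$

By (2.6), Lemma 3 applies. Since $\gamma\ge2^{-\rm poly}$, we have $s\ge2^{-\rm poly}$, and (2.7) follows.

*The case $\gamma=0$.* By (6.1), the only member of $\mathscr P$ is the point mass at $p$, so $F(x)=h(x,p)$. Cramer's rule, applied to a maximal nonsingular subsystem of the normal equations, gives a minimizer $x^*$ with $\|x^*\|\le2^{\rm poly}$.

Replace $\rho^2$ by $\rho^2+\eta$, and mark the resulting objects with primes. The point $p$ is unchanged and $\gamma'=\eta$. By (6.1) and the triangle inequality in $L^2$,

$$\sqrt{F'(x^*)}\le\sqrt{F^*}+\sqrt{\eta\,(1+\|x^*\|^2)}.$$

Choose $\eta=2^{-\rm poly}$ so that $F'(x^*)\le F^*+\epsilon/4$. Theorem 1(a) gives a $Z$ with $\Phi'(x^*,Z)\le F^*+\epsilon/2$. Lemma 3, with (6.2) applied to the enlarged ball, gives $\|Z\|\le2^{\rm poly}$. Finally, $\Phi\le\Phi'$ because $\tau\le\tau'$. Thus $(x^*,Z)$ satisfies (2.7). ∎
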